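\documentclass[a4paper,runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cl}{\phi}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\Rl}{\mathcal{R}}
\newcommand{\Var}{\mathcal{V}}
\newcommand{\MCC}{\textsc{MCCEnum}}
\newcommand{\Po}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\GF}{\mathrm{GF}}

\begin{document}

\title{Enumerating maximal consistent closed sets in varieties of geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximal consistent closed sets in varieties of geometries}
\institute{}
\maketitle

\begin{abstract}
Nourine and Vilmin asked which properties of a closure system decide whether its maximal
closed sets without an inconsistent pair can be listed efficiently (problem \MCC).
We answer this question for all varieties of combinatorial geometries (simple matroids)
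in the sense of Kahn and Kung, when the geometry is given by coordinates.
If the variety contains the Fano plane, or contains both the four-point line and the
geometry of the graph $K_4$, then \MCC{} has no output-polynomial algorithm unless
$\Po=\NP$.
In every other variety it is solvable in incremental-polynomial time, even with
inconsistent sets of any fixed size in place of pairs.
The main positive case is that of graphs, where the Carath\'eodory number is unbounded.
It includes both the enumeration of minimal multicuts and that of minimal transversals of
hypergraphs of bounded rank.
The negative part shows that, unless $\Po=\NP$, cut conjunctions of linear matroids cannot
be listed in output-polynomial time over any fixed field, including $\GF(2)$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Take a closure system on a finite set and declare some pairs of elements inconsistent.
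The problem \MCC{} asks for the inclusion-wise maximal closed sets that contain no such
pair.
For distributive closure systems they can be listed with polynomial delay \cite{kss}.
Nourine and Vilmin \cite{nv} proved that the general problem, for a closure system given
by an implicational base, has no output-polynomial algorithm unless $\Po=\NP$.
They gave an incremental-polynomial algorithm for bounded Carath\'eodory number, and an
output-quasipolynomial one for atomistic modular closure systems, where this number is
logarithmic.
They then asked which properties separate the tractable cases from the intractable ones.

We study this question one step above atomistic modular closure systems, in the
atomistic \emph{semimodular} ones.
These are the systems of flats of simple matroids, also called geometries.
Both algorithms of \cite{nv} begin by listing the minimal sets with an inconsistent
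closure.
This is hopeless here: already for the geometry of a graph, there may be exponentially
more such sets than solutions.

The closest earlier work on geometries treats forbidden \emph{elements} instead of pairs,
under the name of \emph{cut conjunctions}.
Khachiyan, Boros, Borys, Elbassioni, Gurvich and Makino \cite{cutconj} solved that case
in incremental-polynomial time for graphic matroids, where it is the enumeration of
minimal multicuts, and for cographic matroids.
For linear matroids it is intractable when the characteristic of the field is zero or
grows with the instance, whereas binary matroids are known to be tractable for at most two
forbidden elements \cite{matroids,cutconj}.
The case of one forbidden element is used in \cite{xor} to list maximal signatures of
XOR-formulas.
To our knowledge, no $\NP$-hardness result was known over a fixed finite field, and no
output-polynomial algorithm was known for inconsistent pairs in graphs.

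We settle both points, and obtain a complete classification for the \emph{varieties} of
geometries of Kahn and Kung \cite{kk}.
These are the classes that are closed under minors and direct sums and have a largest
member in each rank.
Our results are the following.
\begin{enumerate}
\item Unless $\Po=\NP$, \MCC{} has no output-polynomial algorithm for geometries given by
vectors over any fixed field, nor for geometries given by gain graphs over any fixed
non-trivial finite group (Theorem~\ref{thm:hard}).
\item For geometries of graphs, \MCC{} is solvable in incremental-polynomial time, even
when inconsistent sets of any fixed size $w$ are allowed (Theorem~\ref{thm:graphic}).
For $w=1$ this is the multicut theorem of \cite{cutconj}.
For forests it is the theorem of Eiter and Gottlob on hypergraphs of rank $w$ \cite{eg}.
\item Suppose that $\Po\neq\NP$ and that geometries are given by coordinates.
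Then a variety is intractable exactly when it contains the Fano plane, or both the
four-point line and the geometry of $K_4$.
All other varieties admit an incremental-polynomial algorithm
(Theorem~\ref{thm:dichotomy}).
\end{enumerate}
The algorithm for graphs also accepts an implicational base as input.
The hardness results concern coordinates only, and we do not claim them for implicational
bases.

Section~\ref{sec:preliminaries} fixes the terminology.
Section~\ref{sec:hardness} contains the hardness results and Section~\ref{sec:graphic}
the algorithm for graphs.
Section~\ref{sec:varieties} treats the remaining varieties and proves the classification.
Open questions are collected in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:preliminaries}

Groundsets and graphs are finite.
We refer to \cite{oxley} for matroids.
Let $\cl$ be a closure operator on $X$.
A set $A$ is \emph{closed} if $\cl(A)=A$, and intersections of closed sets are closed.
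The \emph{Carath\'eodory number} is the largest size of a set $A$ that is minimal with
$x\in\cl(A)$, over all $x\in X$.
The pair $(X,\cl)$ is a \emph{geometry} if the empty set and all singletons are closed,
and if the \emph{exchange property} holds:
\[
y\in\cl(A\cup\{x\})\setminus\cl(A)\quad\text{implies}\quad x\in\cl(A\cup\{y\}).
\]
Each $Y\subseteq X$ carries a \emph{subgeometry}, with closure $A\mapsto\cl(A)\cap Y$.
Three kinds of geometries play the main role.

A \emph{linear geometry} over a field is a set $X$ of non-zero, pairwise non-proportional
vectors.
The closure of $A$ consists of the vectors of $X$ in the span of $A$.

A \emph{graphic geometry} is the edge set $X$ of a simple graph $(V,X)$.
The closure of $A$ consists of the edges whose ends are connected in $(V,A)$.
For a partition $\pi$ of $V$, let $[\pi]$ be the set of edges that lie inside a block.
The closed sets are exactly the sets $[\pi]$.

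A \emph{gain graph} over a group $\Lambda$ has \emph{half-edges}, with one end, and
\emph{edges}, with two distinct ends.
Each oriented edge has a gain in $\Lambda$, which is inverted when the edge is reversed.
A cycle is \emph{balanced} if the product of its gains is $1$.
For a set $A$ of edges and half-edges, a component of $(V,A)$ is \emph{unbalanced} if it
contains a half-edge or a cycle that is not balanced.
The closure of $A$ is obtained by adding every element whose ends all lie in unbalanced
components, and every edge that forms a balanced cycle with edges of $A$ \cite{zaslavsky}.
The \emph{Dowling geometry} $Q_n(\Lambda)$ has $n$ vertices, a half-edge at each vertex,
and one edge of each gain between any two vertices \cite{dowling}.

We work with a slight extension of the problem of \cite{nv}.
Let $w\geq 1$ be a fixed integer and let $\E$ be a family of non-empty subsets of $X$ of
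size at most $w$, called \emph{conflicts}.
A set is \emph{consistent} if it includes no conflict.
A maximal consistent closed set is called a \emph{solution}.

\begin{itemize}
\item[] \textsc{Maximal Consistent Closed Sets Enumeration} ($w$-\MCC)
\item[] \textbf{Input:} A geometry on $X$ and a family $\E$ of conflicts of size at most $w$.
\item[] \textbf{Output:} All solutions.
\end{itemize}

The problem \MCC{} is the case where every conflict is a pair, so that $\E$ is the edge
set of a \emph{consistency-graph} on $X$.
Unless stated otherwise, the geometry is given by \emph{coordinates}: a list of vectors, a
graph, or a gain graph.
Closures are then computable in polynomial time.

An algorithm is \emph{output-polynomial} if its total time is polynomial in the size of
the input and the number of solutions \cite{jyp}.
It is \emph{incremental-polynomial} if, for every $i$, it has output $i$ solutions or has
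stopped within a time polynomial in $i$ and the size of the input.

\section{Closure systems given by vectors or gain graphs}
\label{sec:hardness}

We reduce from \textsc{Monotone 3-Sat}, which is $\NP$-complete \cite{gold}.
An instance is a CNF $\psi$ with $m$ clauses of at most three literals, each clause being
entirely positive or entirely negative.
We may assume that there are at least two clauses of each sign.
The plan is to penalize a contradictory choice of literals only when every clause is
satisfied.
This idea goes back to work on monotone formulas \cite{gk}.
Our task is to realize it in the presence of the exchange property.

An \emph{occurrence} is a literal together with a clause containing it.
Two occurrences \emph{clash} if their literals are opposite, in which case their clauses
have different signs.
For each occurrence $x$ we create two elements $x^-$ and $x^+$, and we call $X_0$ the set
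of these elements.
The at most six elements coming from one clause form a \emph{cell}.
For each clashing pair $\{x,y\}$ we create an element $b_{xy}$, and we call $B$ the set of
these elements.

A set $A\subseteq X_0$ \emph{touches} $x$ if it contains $x^-$ or $x^+$, and it
\emph{takes} $x$ if it contains both.
A cell is \emph{open} in $A$ if $A$ takes none of its occurrences.
The set $A$ is \emph{complete} if it has no open cell.
We say that a geometry on $X_0\cup B$ \emph{encodes} $\psi$ if:
\begin{enumerate}
\item[(a)] for every complete $A\subseteq X_0$, we have $b_{xy}\in\cl(A)$ if and only if
$A$ touches both $x$ and $y$;
\item[(b)] among the maximal closed sets disjoint from $B$, at most $(64m)^3$ have an open
cell.
\end{enumerate}

\begin{lemma}\label{lem:reduction}
Consider a geometry that encodes $\psi$, with the consistency-graph in which each element
of $B$ is joined to all other elements.
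Then $\psi$ is satisfiable if and only if some solution is a complete subset of $X_0$.
If $\psi$ is unsatisfiable, there are at most $(64m)^3+|B|$ solutions.
\end{lemma}

\begin{proof}
The solutions are the singletons of $B$ and the maximal closed sets disjoint from $B$.
Suppose that one of the latter is complete.
By (a) it takes no two clashing occurrences, and it takes an occurrence in every clause.
Hence $\psi$ is satisfiable.

Conversely, fix a satisfying assignment and let $A$ consist of $x^-$ and $x^+$ for all
true occurrences $x$.
Then $A$ is complete, and $\cl(A)$ is disjoint from $B$ by (a).
Any solution including $\cl(A)$ is a complete subset of $X_0$.
The last statement now follows from (b).
\qed
\end{proof}

It remains to build encodings.
We start with gain graphs, where the construction is easiest to see.

\begin{lemma}\label{lem:gain}
For every non-trivial group $\Lambda$, one can construct in polynomial time a simple gain
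graph over $\Lambda$ whose geometry encodes $\psi$.
\end{lemma}

\begin{proof}
Fix $g\in\Lambda\setminus\{1\}$.
Number the positive clauses $1,\dots,k$, create vertices $h_1,\dots,h_k$, and put
$h_{k+1}=h_1$.
For each occurrence $x$ in clause $i$, create a vertex $x$, an edge $x^-$ from $h_i$ to
$x$, and an edge $x^+$ from $x$ to $h_{i+1}$.
The edges $x^+$ of clause $k$ have gain $g$, and all others have gain $1$.
We call this graph a \emph{ring}.
Build a second, disjoint ring from the negative clauses.
Finally, let $b_{xy}$ be an edge of gain $1$ between the vertices $x$ and $y$.
It joins the two rings.
The graph is simple, so it defines a geometry.

A cycle of a ring is a union of paths $x^-x^+$.
Either it consists of two paths of one cell, and it is balanced, or it uses one path in
every cell of the ring, and it is not.
Let $A\subseteq X_0$.
As $b_{xy}$ forms no cycle with edges of $A$, it belongs to $\cl(A)$ exactly when both $x$
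and $y$ lie in unbalanced components.

If $A$ is complete, each ring has one unbalanced component.
It contains the vertex $x$ exactly when $A$ touches $x$.
This proves (a).
If $A$ has an open cell, then one ring has no unbalanced component and $\cl(A)$ is
disjoint from $B$.
So a maximal closed set disjoint from $B$ that has an open cell includes all other cells.
There are at most $64m$ such sets, which proves (b).
\qed
\end{proof}

The field $\GF(2)$ has a trivial multiplicative group, so it is not reached by
Lemma~\ref{lem:gain}.
The next construction works over all fields.

\begin{lemma}\label{lem:linear}
One can construct in polynomial time a set of $0/1$ vectors whose geometry, over any
field, encodes $\psi$.
\end{lemma}

\begin{proof}
Take a unit vector $o_i$ for each clause $i$ and a unit vector $e_x$ for each occurrence
$x$.
Write $i(x)$ for the clause of $x$, and put
\[
x^+=e_x,\qquad x^-=e_x+o_{i(x)},\qquad
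b_{xy}=e_x+e_y+\sum_{i\neq i(x),\,i(y)}o_i .
\]
These are distinct non-zero $0/1$ vectors, so they form a geometry.

Let $A\subseteq X_0$.
Different cells use disjoint coordinates, so the span of $A$ can be computed cell by cell.
The vector $o_i$ is spanned exactly when cell $i$ is not open.
If the cell of $x$ is open, $e_x$ is spanned exactly when $x^+\in A$.
Otherwise $e_x$ is spanned exactly when $A$ touches $x$.
Moreover,
\begin{equation}\label{eq:span}
b_{xy}\in\cl(A)\iff
\text{$A$ spans $e_x,e_y$ and has no open cell besides $i(x),i(y)$.}
\end{equation}
This gives (a).

For (b), let $F$ be a maximal closed set disjoint from $B$ with an open cell.
We define a set $A$ with $F\subseteq A\subseteq X_0$ and $\cl(A)\cap B=\emptyset$ that
depends only on the traces of $F$ on at most three cells.
By maximality $F=A$, and (b) follows.

\emph{$F$ has at least three open cells.}
Let $A$ agree with $F$ on three of them and include all other cells.
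By \eqref{eq:span}, $A$ spans no element of $B$.

\emph{$F$ has exactly two open cells.}
Let $A$ agree with $F$ on both and include all other cells.
If $b_{xy}\in\cl(A)$, then the two open cells are $i(x)$ and $i(y)$, and $F$ spans $e_x$
and $e_y$.
By \eqref{eq:span} we get $b_{xy}\in F$, a contradiction.

\emph{$F$ has exactly one open cell $i$.}
Call an occurrence $y$ \emph{blocked} if it clashes with some $x$ such that $i(x)=i$ and
$x^+\in F$.
Let $A$ agree with $F$ on cell $i$, and contain $y^-$ and $y^+$ for exactly the unblocked
occurrences $y$ of the other cells.
By \eqref{eq:span}, $F$ touches no blocked occurrence, so $F\subseteq A$.
If $b_{xy}\in\cl(A)$, then one of the two occurrences, say $x$, lies in cell $i$, and
$x^+\in F$.
But then $y$ is blocked and $A$ does not span $e_y$, a contradiction.
\qed
\end{proof}

\begin{theorem}\label{thm:hard}
Unless $\Po=\NP$, \MCC{} has no output-polynomial algorithm in either of the following
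cases:
\begin{itemize}
\item the geometry is given by vectors over a fixed field;
\item the geometry is given by a gain graph over a fixed non-trivial finite group.
\end{itemize}
\end{theorem}

\begin{proof}
We use the standard time-out argument \cite{llr}.
Suppose that an algorithm runs in time $p(n+s)$ on inputs of size $n$ with $s$ solutions,
where $p$ is a non-decreasing polynomial.
Encode $\psi$ by Lemma~\ref{lem:gain} or Lemma~\ref{lem:linear}, and run the algorithm on
the instance of Lemma~\ref{lem:reduction} for $p(n+(64m)^3+|B|)$ steps.
If it has not stopped, $\psi$ is satisfiable.
Otherwise we look for a complete set in its output.
This decides $\psi$ in polynomial time.
\qed
\end{proof}

In the same way, an output-quasipolynomial algorithm would put $\NP$ in quasipolynomial
time.
Our consistency-graph serves only to forbid the elements of $B$, so the proof also
applies to cut conjunctions.

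\begin{corollary}
Fix a field, for instance $\GF(2)$.
Given two sets $X_0$ and $B$ of $0/1$ vectors, the maximal subsets of $X_0$ that span no
vector of $B$ cannot be listed in output-polynomial time unless $\Po=\NP$.
\end{corollary}

\begin{remark}
Over $\GF(2)$, the vectors $x^-$ and $o_i$ form a basis in which $x^+=x^-+o_{i(x)}$ and
$b_{xy}=x^-+y^-+\sum_i o_i$.
The hard instances are therefore obtained by adding a matrix of rank one to a matrix with
at most two ones per column, that is, to a representation of a graphic geometry.
We show next that graphic geometries themselves are tractable.
\end{remark}

\section{Graphic closure systems}
\label{sec:graphic}

The geometry of a cycle of length $n$ has Carath\'eodory number $n-1$.
The following example shows that the approach of \cite{nv} cannot be used for graphs.

\begin{example}
Connect two vertices $s$ and $t$ by a chain of $k$ squares, each entered and left at
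opposite corners.
Add the edge $st$, and let $\{st\}$ be the only conflict.
There are $4k$ solutions, one for each way of cutting the chain at a square.
However, each of the $2^k$ paths from $s$ to $t$ in the chain is a minimal set with an
inconsistent closure.
\end{example}

We shall instead compute each solution from those already found.
Let $\Sl$ be a non-empty list of solutions.
A consistent closed set is \emph{new} if it is included in no member of $\Sl$.
The list contains all solutions if and only if there is no new set.

\begin{proposition}\label{prop:scheme}
Suppose that, in time polynomial in the input and in $|\Sl|$, one can compute a family of
sets, called \emph{candidates}, that contains a new set whenever one exists.
Then $w$-\MCC{} is solvable in incremental-polynomial time.
\end{proposition}

\begin{proof}
A consistent closed set $G$ extends greedily to a solution: for each $x\in X$ in turn,
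replace $G$ by $\cl(G\cup\{x\})$ if this set is consistent.
Obtain a first solution from $\emptyset$.
Then, as long as some candidate is new, extend it to a solution and add this solution to
$\Sl$.
\qed
\end{proof}

Our first candidates make sense beyond graphs.
A \emph{system of ends} for a geometry assigns to each element one or two \emph{ends} in a
set $V$ of vertices, so that for every $v\in V$ the elements not having $v$ as an end form
a closed set.
Graphs and gain graphs have an obvious such system.
For $A\subseteq X$ and $Z\subseteq V$, we write
\begin{itemize}
\item $V(A)$ for the set of ends of elements of $A$,
\item $A-Z$ for the set of elements of $A$ with no end in $Z$, and $A-v$ for $A-\{v\}$,
\item $X[Z]$ for the set of elements with all their ends in $Z$.
\end{itemize}
If $A$ is closed, so is $A-Z$.
Throughout, we put
\[ d=2w+1 . \]
Thus, given a conflict $F$ and any $d$ vertices, one of them lies outside $V(F)$.

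Assume that a new set exists.
Among the new sets $T$ for which $|V(T)|$ is minimum, choose one that is maximal for
inclusion, and call it \emph{critical}.
It has two properties.
\begin{enumerate}
\item[(C1)] Every consistent closed set $Y$ with $V(Y)\subsetneq V(T)$ is included in a
member of $\Sl$.
In particular, this holds for $T-v$ whenever $v\in V(T)$.
\item[(C2)] Every closed set $Y\supsetneq T$ with $V(Y)=V(T)$ includes a conflict.
\end{enumerate}
It will matter that (C1) also applies to sets $Y$ that are not subsets of $T$.

A vertex $v$ is a \emph{leaf} of $T$ if $T=\cl((T-v)\cup\{p\})$ for some $p\in T$ having
$v$ as an end.
A \emph{candidate of the first kind} is a set
\[
\bigcap_{i=1}^{d}\cl\bigl((S_i-v_i)\cup\{p_i\}\bigr),
\qquad S_i\in\Sl,\ v_i\in V,\ p_i\in X .
\]
The next lemma adapts to closed sets the intersection argument behind the classical test
for conformal hypergraphs \cite{berge,eg}.

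\begin{lemma}\label{lem:leaves}
In a geometry with a system of ends, if a critical set has at least $d$ leaves, then some
candidate of the first kind is new.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_d$ be distinct leaves of the critical set $T$, with corresponding
elements $p_1,\dots,p_d$.
By (C1), choose $S_i\in\Sl$ including $T-v_i$, and put $G_i=\cl((S_i-v_i)\cup\{p_i\})$.
Then $T\subseteq G_i$.

We claim that $G_i-v_i\subseteq S_i$.
Otherwise take $e\in(G_i-v_i)\setminus S_i$.
As $S_i-v_i$ is closed, the exchange property gives
$p_i\in\cl((S_i-v_i)\cup\{e\})\subseteq X-v_i$, although $v_i$ is an end of $p_i$.

Let $G=\bigcap_i G_i$.
If $G$ included a conflict $F$, some $v_i$ would lie outside $V(F)$, and we would get
$F\subseteq G_i-v_i\subseteq S_i$.
So $G$ is consistent.
It is closed and includes $T$, hence it is new.
\qed
\end{proof}

For the rest of this section, the geometry is that of a graph $(V,X)$, and $T$ is a
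critical set with at most $2w$ leaves.
By the \emph{components} of $T$ we mean the vertex sets of the components of the graph
$(V(T),T)$.
As $T$ is closed, it contains every edge that lies inside a component.
A leaf of a spanning tree of a component is a leaf of $T$.
Hence $T$ has at most $w$ components.
Moreover, every vertex has degree at most $2w$ in $T$, because a star with $k$ edges
extends to a spanning tree with at least $k$ leaves.

The set $T$ may still contain long paths, which we cannot guess.
We shall guess only a bounded part of it, chosen as follows.

\begin{proposition}\label{prop:windows}
A connected graph with $n\geq 3d$ vertices has two disjoint sets of $d$ vertices such that
deleting either of them, or both, leaves a non-empty connected graph.
\end{proposition}

\begin{proof}
Root a spanning tree at a centroid, so that each subtree below the root has at most $n/2$
vertices.
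Collect these subtrees by decreasing size until they contain at least $d$ vertices.
They then contain at most $\max(n/2,\,2d-2)$ vertices, so the other subtrees also contain
at least $d$ vertices.
In each of the two groups, take $d$ deepest vertices.
Both sets are closed under taking descendants and avoid the root.
\qed
\end{proof}

A component of $T$ is \emph{large} if it has at least $3d$ vertices, and \emph{small}
otherwise.
In each large component, fix two sets as in Proposition~\ref{prop:windows}.
We call them its \emph{windows}, and we call the rest of the component its \emph{core}.
Let $Z$ be the union of all windows and all small components, and let $P$ be the set of
edges of $T$ with an end in $Z$.
Then
\[
|Z|\leq 3dw,\qquad |P|\leq 6dw^2 ,
\]
and each core is connected in $T-Z$.
Two distinct components are \emph{adjacent} if some edge of $X$ joins them.
The main step is to show that the known solutions are able to separate adjacent
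components.

\begin{lemma}\label{lem:separation}
Let $C$ and $C'$ be adjacent large components of $T$.
There is $S\in\Sl$ such that $T-Z\subseteq S$ and the cores of $C$ and $C'$ are not
connected to each other in $(V,S)$.
\end{lemma}

\begin{proof}
For $U\subseteq C$, let $\delta(U)$ be the set of edges of $X$ between $U$ and $C'$.
The set $T\cup\delta(C)$ is closed, since it arises by merging $C$ and $C'$.
By (C2) it includes a conflict $F$.

Let $Z_1$ and $Z_2$ be the windows of $C$, and choose $z\in Z_1\setminus V(F)$.
Let $C_0$ be the set of vertices connected to $C\setminus Z_1$ in $T-z$, and let
$D=C\setminus(C_0\cup\{z\})$.
Then $D\subseteq Z_1$.
No edge of $X$ joins $D$ to $C_0$, since such an edge would belong to $T-z$.
Now move $D$ to the other component, that is, put
\[ Y=(T-z)\cup\delta(D). \]
This is the closed set obtained from $T$ by replacing the blocks $C$ and $C'$ with $C_0$,
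$\{z\}$ and $C'\cup D$.
We have $V(Y)\subseteq V(T)\setminus\{z\}$.

Suppose first that $Y$ is consistent.
By (C1), some $S\in\Sl$ includes $Y$, and hence $T-Z$.
If the two cores were connected in $(V,S)$, the closed set $S$ would include
$\delta(C_0)$.
It would then include $(T\cup\delta(C))-z$, and hence $F$.
This is impossible, so $S$ is as required.

Suppose now that $Y$ includes a conflict $F'$.
Then $F'\subseteq T\cup\delta(Z_1)$.
Choose $z'\in Z_2\setminus V(F')$ and, by (C1), choose $S\in\Sl$ including $T-z'$.
The set $C\setminus Z_2$ is connected in $(V,S)$, and it includes both $Z_1$ and the core
of $C$.
If the two cores were connected in $(V,S)$, then $S$ would include $\delta(Z_1)$, and
hence $F'$.
So again $S$ is as required.
\qed
\end{proof}

We can now describe the remaining candidates.
Put $K=6dw^2$.
Let $\Rl\subseteq\Sl$, $Z'\subseteq V$ and $P'\subseteq X$ be arbitrary sets of size at
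most $K$, and proceed as follows.
\begin{enumerate}
\item Let $\rho$ be the partition of $V$ in which the vertices of $Z'$ are singletons, and
two vertices outside $Z'$ share a block if and only if they are connected in $(V,S)$ for
every $S\in\Rl$.
\item Obtain $\pi$ from $\rho$ by merging blocks along the edges of $P'$.
\item Let $N$ be the set of vertices outside $Z'$ that are joined to $Z'$ by an edge of
$[\pi]\setminus P'$, and put $G(\Rl,Z',P')=[\pi]-N$.
\end{enumerate}
The \emph{candidates of the second kind} are the closed sets $G(\Rl,Z',P')$, together with
all sets of at most $K$ edges.

\begin{lemma}\label{lem:second}
In a graphic geometry, if a critical set has at most $2w$ leaves, then some candidate of
the second kind is new.
\end{lemma}

\begin{proof}
If $T$ has no large component, then $T=P$ is itself a candidate.
Otherwise fix one window $Z_0$.
For each $z\in Z_0$, choose $S_z\in\Sl$ including $T-z$.
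Let $\Rl$ consist of these solutions and, for each pair of adjacent large components, of a
solution given by Lemma~\ref{lem:separation}.
Then $|\Rl|\leq d+w^2\leq K$, and every member of $\Rl$ includes $T-Z$.
We show that $G=G(\Rl,Z,P)$ is new.

Each core lies in a single block of $\rho$, and each edge of $P$ lies inside a component
of $T$.
Therefore $\pi$ arises from $\rho$ by attaching the windows of each large component to the
block of its core, and by turning each small component into a block.
In particular $T\subseteq[\pi]$, and $\pi$ agrees with $\rho$ outside $Z$.

If two components of $T$ share a block of $\pi$, then they are large and their cores are
connected in every member of $\Rl$.
By the choice of $\Rl$, they are not adjacent.
So an edge of $[\pi]$ with both ends in $V(T)$ lies inside one component, and belongs to
$T$.
If it has an end in $Z$, it belongs to $P$.
It follows that $N$ is disjoint from $V(T)$, and thus $T\subseteq G$.
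It also follows, using the definition of $N$, that every edge of $G$ with an end in $Z$
belongs to $P$.
Every other edge of $G$ lies inside a block of $\rho$, and hence belongs to every member
of $\Rl$.
For each $z\in Z_0$ we obtain
\[
G-z\;\subseteq\;(P-z)\cup(G-Z)\;\subseteq\;S_z .
\]
A conflict $F\subseteq G$ would avoid one of the $d$ vertices $z\in Z_0$, and would be
included in $S_z$.
So $G$ is consistent.
It is closed and includes $T$, hence it is new.
\qed
\end{proof}

\begin{theorem}\label{thm:graphic}
For every fixed $w$, the problem $w$-\MCC{} is solvable in incremental-polynomial time on
graphic geometries.
The geometry may be given by a graph or by an implicational base.
\end{theorem}

\begin{proof}
Given a graph, there are $(|V|+|X|+|\Sl|)^{O(w^3)}$ candidates of the two kinds, each
computable in polynomial time.
By Lemmas~\ref{lem:leaves} and~\ref{lem:second}, one of them is new whenever a new set
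exists.
Proposition~\ref{prop:scheme} applies.

An implicational base allows one to compute closures, and hence to test independence, in
polynomial time.
From an independence test for a graphic matroid, Seymour's algorithm \cite{seymour}
constructs in polynomial time a graph representing it.
\qed
\end{proof}

\begin{remark}
In a forest every set is closed, and the solutions are the complements of the minimal
transversals of $\E$.
Under the Exponential Time Hypothesis, Theorem~\ref{thm:graphic} therefore fails for
conflicts of unbounded size \cite{kkw}, and the exponent of an algorithm that works for
all $w$ must grow with $w$ \cite{mary}.
\end{remark}

\section{Varieties of geometries}
\label{sec:varieties}

A class $\Var$ of geometries is a \emph{variety} if it is closed under direct sums and
(simplified) minors, and if for each $n$ it has a member of rank $n$, its \emph{universal
model}, of which every member of rank $n$ is a subgeometry.
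Varieties were determined by Kahn and Kung.

To state their result we need one more family.
The \emph{origami geometry} $O_n(q)$ consists of $n$ independent points $u_1,\dots,u_n$,
called \emph{joints}, and of $q-1$ further points placed freely on each line
$u_iu_{i+1}$.
A subgeometry of $O_n(q)$ is given by coordinates if the position of each of its points is
specified.
Free geometries, in which every set is closed, are subgeometries of origami geometries.
So are \emph{matchstick geometries}, which are direct sums of lines and points.

\begin{theorem}[Kahn and Kung \cite{kk}]\label{thm:kk}
Every variety of geometries is one of the following:
\begin{enumerate}
\item the free geometries, the matchstick geometries whose lines have at most $q+1$
points, or the subgeometries of the geometries $O_n(q)$, for a fixed $q$;
\item the subgeometries of the geometries $Q_n(\Lambda)$, for a fixed finite group
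$\Lambda$;
\item the linear geometries over a fixed finite field.
\end{enumerate}
\end{theorem}

For the trivial group, the second item gives the graphic geometries, since a half-edge can
be read as an edge to one extra vertex.
Only the first item is not covered by the previous sections.

Let $X$ be a subgeometry of $O_n(q)$.
Give the joint $u_i$ the single end $i$, and give the other points of the line
$u_iu_{i+1}$ the ends $i$ and $i+1$.
This is a system of ends.
The components of a set $A\subseteq X$ are intervals that partition $V(A)$.
A component is \emph{full} if $A$ contains in it a joint or two points with the same ends,
in which case $A$ spans all its joints in $O_n(q)$.
Otherwise it is \emph{thin}, and $A$ has exactly one point between any two consecutive
vertices of it.
If $U$ is the union of the full components of $A$, then
\begin{equation}\label{eq:origami}
\cl(A)=A\cup X[U].
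\end{equation}

\begin{lemma}\label{lem:origami}
For every fixed $w$, the problem $w$-\MCC{} is solvable in incremental-polynomial time on
subgeometries of origami geometries given by coordinates.
\end{lemma}

\begin{proof}
We apply Proposition~\ref{prop:scheme} with three families of candidates, each of
polynomial size.
Let $T$ be a critical set.
The first family consists of the candidates of the first kind.
By Lemma~\ref{lem:leaves}, we may assume that $T$ has at most $2w$ leaves.
Both extremities of a thin component are leaves, so $T$ has at most $w$ thin components.

The second family consists of the sets
\[
G=\bigcap_{i=1}^{d}\cl\bigl((S_i-I_i)\cup X[I_i]\bigr),
\]
where $S_i\in\Sl$ and the $I_i$ are intervals.
Suppose that $T$ has $d$ distinct full components $I_1,\dots,I_d$.
By (C1), choose $S_i$ including $T-I_i$.
Then $T\subseteq G$, and \eqref{eq:origami} gives $G-I_i\subseteq S_i$.
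No conflict has an end in each of the $d$ disjoint intervals, so $G$ is consistent, and
hence new.
We may thus assume that $T$ has at most $2w$ full components.

Call \emph{piece} a singleton, a set $X[I]$, or a set $S\cap X[I]$, where $I$ is an
interval and $S\in\Sl$.
The third family consists of the unions of at most $2w+w(d+4)$ pieces.
We show that it contains $T$.
On a full component $I$, the trace of $T$ is the piece $X[I]$.
So it suffices to write $T\cap X[I]$ as a union of at most $d+4$ pieces when $I=[a,b]$ is
a thin component.
We may assume that $T\cap X[I]\neq X[I]$.

Let $U$ be the union of the full components of $T$.
Adding to $T$ a missing point of $X[I]$ makes $I$ full, and generates the closed set
$T^+=T\cup X[U\cup I]$.
By (C2), $T^+$ includes a conflict $F$.
For each $k\in I\setminus V(F)$, choose $S_k\in\Sl$ including $T-k$.
Say that $S_k$ is \emph{exact} on an interval $J$ if $S_k\cap X[J]=T\cap X[J]$.
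We claim that $S_k$ is exact on $[a,k-1]$ or on $[k+1,b]$.
Otherwise both intervals lie in full components of $S_k$, as does $U$.
By \eqref{eq:origami}, $S_k$ would then include $T^+-k$, and hence $F$.

Let $k$ be the largest element of $I\setminus V(F)$ such that $S_k$ is exact on $[a,k-1]$,
with $k=a-1$ if there is none.
Let $k'$ be the next element of $I\setminus V(F)$, with $k'=b+1$ if there is none.
Then $k'-k\leq d$, and if $k'\leq b$, the solution $S_{k'}$ is exact on $[k'+1,b]$.
So the traces of $T$ on $X[[a,k-1]]$ and on $X[[k'+1,b]]$ are empty or are pieces.
The other points of $T\cap X[I]$ have an end in $[k,k']$, and there are at most $d+2$ of
them.
\qed
\end{proof}

We arrive at the classification.
We write $M(K_4)$ for the geometry of the complete graph on four vertices.

\begin{theorem}\label{thm:dichotomy}
Let $\Var$ be a variety of geometries, whose members are given by coordinates.
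\begin{itemize}
\item If $\Var$ contains the Fano plane, or contains both the four-point line and
$M(K_4)$, then \MCC{} has no output-polynomial algorithm on $\Var$ unless $\Po=\NP$.
\item Otherwise, for every fixed $w$, the problem $w$-\MCC{} is solvable on $\Var$ in
incremental-polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
We go through the list of Theorem~\ref{thm:kk}.
In the varieties of the first item, every member of rank three is covered by two lines.
So they contain neither $M(K_4)$ nor the Fano plane, and Lemma~\ref{lem:origami} gives the
algorithm.
The graphic geometries include neither the Fano plane nor the four-point line, and
Theorem~\ref{thm:graphic} gives the algorithm.

If $\Lambda$ is non-trivial, then $Q_2(\Lambda)$ is a line with $|\Lambda|+2\geq4$ points
and $Q_3(\Lambda)$ has $M(K_4)$ as a subgeometry.
The Fano plane is linear over $\GF(2)$.
Both the four-point line and $M(K_4)$ are linear over every other field.
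In all these cases Theorem~\ref{thm:hard} applies.
\qed
\end{proof}

It is essential in the first statement that a variety contains all subgeometries of its
universal models.
Projective geometries are atomistic and modular, so \MCC{} is output-quasipolynomial on
them \cite{nv}.
The other universal models of the intractable varieties are the Dowling geometries, and
for these Lemma~\ref{lem:leaves} is enough.

\begin{corollary}\label{cor:dowling}
For every fixed $w$, the problem $w$-\MCC{} is solvable in incremental-polynomial time on
the Dowling geometries $Q_n(\Lambda)$, given by coordinates.
\end{corollary}

\begin{proof}
Let $T$ be a critical set and let $v\in V(T)$.
If $v$ lies in an unbalanced component, then $T$ is generated by $T-v$ and the half-edge
at $v$.
Otherwise $T$ has an edge between any two vertices of the component of $v$, and $T$ is
generated by $T-v$ and any of its edges at $v$.
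So every vertex of $V(T)$ is a leaf.
Either Lemma~\ref{lem:leaves} applies, or $|V(T)|\leq 2w$ and $T$ is the closure of at
most $2w$ elements.
It suffices to add all such closures to the candidates of the first kind.
\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For varieties of geometries given by coordinates, \MCC{} is either
incremental-polynomial or has no output-polynomial algorithm unless $\Po=\NP$.
The Carath\'eodory number does not explain this boundary.
It is linear in the size of the groundset for some graphic geometries, and graphic
geometries are tractable.
Yet signs on the edges, or a perturbation of rank one over $\GF(2)$, make the problem
intractable.
Table~\ref{tab:summary} lists the results.

\begin{table}[ht]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Geometries & Complexity & Reference\\
\hline
free, matchstick, origami & incremental-polynomial & Lemma~\ref{lem:origami}\\
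graphic & incremental-polynomial & Theorem~\ref{thm:graphic}\\
Dowling & incremental-polynomial & Corollary~\ref{cor:dowling}\\
projective & output-quasipolynomial & \cite{nv}\\
gain graphs, non-trivial group & intractable unless $\Po=\NP$ & Theorem~\ref{thm:hard}\\
linear, any fixed field & intractable unless $\Po=\NP$ & Theorem~\ref{thm:hard}\\
\hline
\end{tabular}
\medskip
\caption{The complexity of \MCC{} for geometries given by coordinates.}
\label{tab:summary}
\end{table}

Two questions remain open.
The first concerns minor-closed classes that are not varieties.
Is \MCC{} output-polynomial for cographic geometries, and more generally for regular ones?
The second concerns the representation.
Our reductions do not produce small implicational bases, and we do not know whether \MCC{}
remains intractable for geometries when an implicational base is part of the input.

\end{document}
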